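# How Many Reward Corrections Make a Constraint?

Claude

*Autonomous unpublished manuscript*

## Abstract

In any one environment, an expert who obeys hidden safety constraints behaves like an unconstrained agent with a corrected reward. The correction is easy to infer, but it can become unsafe when the reward changes. *How many corrections, collected in different environments, does it take to transfer as well as the constraints themselves?* For entropy-regularized experts who share $k$ unknown constraints, we show that the answer does not depend on the numbers of states and actions. To be exactly safe and optimal on most new rewards from the source distribution, $\Theta(k^3)$ experts are necessary and sufficient. At temperature $\alpha$ and small tolerance $\eta$, the answer is $\Theta(k^2\min\{k,\log\frac1{\alpha\eta}\})$. Neither standard approach attains these rates. Reusing corrections as penalties can require exponentially many experts in $k$, and choosing an arbitrary feasible cost can require a number proportional to the number of actions. Our upper bounds extend to arbitrary changes of dynamics when every state has a cost-free action.

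## 1 Introduction

An expert's safety preferences can be recorded in two ways. Inverse Constrained Reinforcement Learning (ICRL) infers a cost under which the expert is a constrained optimum. Inverse Reward Correction (IRC) infers a term which, added to the known reward, makes the expert an unconstrained optimum (Hugessen et al., 2024).

Anonymous (n.d.) compares the two for a single source environment. That paper obtains a smaller sample bound for IRC, shows that a change of reward can cancel a correction, and leaves multiple experts for future work. We ask whether enough corrections can make up for what each one lacks, and we count how many are needed.

**Training Efficiency.** A system of $k$ tabular constraints has about $kSA$ parameters, so one might expect the number of experts to grow with the environment. It does not. Evaluate every expert's correction on every other expert's policy. The resulting matrix is a product of Lagrange multipliers and constraint slacks, so its nonnegative rank is at most $k$. Learning this structure is enough for transfer, even when the costs cannot be identified.

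**Cross-environment Transferability.** It matters how the corrections are combined. Our solver uses a few of them as coordinates and fits a safe region in those coordinates. At a small constant failure probability, the worst-case comparison for exact transfer is as follows.

| Solver | Source experts needed |
|---|---|
| Nonnegative combination of corrections (IRC) | $e^{\Omega(k)}$ |
| Arbitrary feasible cost (ICRL) | $\Omega(A)$, even for $k=1$ |
| Best possible | $\Theta(k^3)$ |

**Contributions.**

- We give a solver that needs a number of experts independent of $S$ and $A$ (Theorem 4.3). A variant tolerates inexact corrections (Proposition 4.4).
- We prove a lower bound for all solvers that matches in $k$, the temperature, the tolerance and the failure probability (Theorem 4.5).
- We prove the first two rows of the table (Proposition 5.1). We also show that the upper bound fails without regularization, or without our condition on the dynamics (Proposition 5.2).

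## 2 Related Work

**Constraint Inference from Several Experts.** Kim et al. (2023) identify one constraint from $SA$ suitable experts. They also bound the violation averaged over tasks by $\varepsilon$ using $O(\log|\mathcal F|/\varepsilon^2)$ tasks, where $\mathcal F$ is the cost class. For discretized tabular costs, $\log|\mathcal F|$ is at least of order $SA$. Lindner et al. (2024) guarantee safety without knowing the rewards, but their optimality bound grows with the number of vertices of the safe set. Neither work assumes regularized experts. Under that assumption we remove the dependence on dimension, obtain safety task by task, and determine the optimal rate.

**Identifiability and Transfer in IRL.** A regularized expert reveals its reward up to potential shaping (Cao et al., 2021). Under constraints, the cone of active costs adds further ambiguity (Schlaginhaufen & Kamgarpour, 2023). Lemma 3.4 builds on these facts, and its use of cost-free actions is a variant of the anchor actions of Geng et al. (2020). Schlaginhaufen & Kamgarpour (2024) and Villin et al. (2026) transfer one shared reward across dynamics. Our corrections differ between experts because the multipliers do.

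**Extended Formulations and VC Dimension.** The link between nonnegative rank and linear programs is due to Yannakakis (1991). Our upper bounds use barycentric spanners (Awerbuch & Kleinberg, 2008), the rounding argument of Rothvoß (2013), and determinant sign counting as in Kupavskii (2020).

Kalmanovich & Kontorovich (2026) recently proved that $2d$-vertex polytopes in $\mathbb R^d$ have VC dimension $\Theta(d^3)$. This is the closest precedent for our cubic rate. Their bound concerns membership labels, whereas an expert reveals a whole optimal policy and a supporting hyperplane. Our construction must control that extra information and also track the tolerance. It combines bit extraction (Bartlett et al., 2019) with perturbed Hamming matrices of the kind studied by Hrubeš (2020).

## 3 Preliminaries and Problem Formulation

**Environments.** Fix $S$ states, $A$ actions, a discount $\gamma\in[0,1)$ and an initial distribution $\mu_0$ of full support. An environment $e=(r,P)$ consists of a reward $r\in[0,1]^{S\times A}$ and a transition law $P$. Let $\mathcal Q_P$ be its set of normalized occupancy measures. We identify $\nu\in\mathcal Q_P$ with its policy $\pi^\nu$. With $(EV)(s,a)=V(s)$, the flow equations read

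$$\langle (E-\gamma P)V,\nu\rangle=(1-\gamma)\langle V,\mu_0\rangle\qquad\text{for all }V\in\mathbb R^S. \tag{1}$$

For a temperature $\alpha\in(0,1]$, the regularized return and the policy divergence are

$$J(r,\nu)=\langle r-\alpha\log\pi^\nu,\nu\rangle,\qquad D(\nu\|\mu)=\langle\log\pi^\nu-\log\pi^\mu,\nu\rangle .$$

**Experts.** There are $k$ unknown costs $c_i\in[0,1]^{S\times A}$ with unknown thresholds $\epsilon_i$. Put $f_i=\epsilon_i\mathbf 1-c_i$. A policy $\nu$ is *safe* if $\langle f_i,\nu\rangle\ge0$ for all $i$. We assume Slater's condition: in each environment, some policy satisfies all these inequalities strictly. The expert $\mu_e$, with policy $\pi_e$, maximizes $J(r,\cdot)$ over the safe part of $\mathcal Q_P$.

**Definition 3.1.** For $\eta\in[0,1]$, a policy $\nu\in\mathcal Q_P$ is *$\eta$-good* in $e$ if $\langle f_i,\nu\rangle\ge-\eta$ for all $i$ and $J(r,\nu)\ge J(r,\mu_e)-\eta$.

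**Definition 3.2** (Transfer problem). Draw $n$ source environments and one target independently from an unknown distribution $\mathcal D$. A solver knows $k,\alpha,\eta,\gamma,\mu_0$. It sees all $n+1$ environments and the $n$ source experts' policies, and outputs a policy for the target. Its *failure probability* is the probability, over all randomness, that this policy is not $\eta$-good.

Environments always range over the support of $\mathcal D$. To avoid questions of measurability, one may take this support to be finite. No bound depends on its size.

**Assumption 3.3.** One of the following holds, and the solver knows which.

1. *Shared dynamics.* All environments have the same $P$. Set $\mathcal X=\mathcal Q_P$ and $B=2$.
2. *Free actions.* The dynamics are arbitrary, and every state has an unknown action at which all $k$ costs vanish. Let $\mathcal X$ be the set of all distributions on state-action pairs, and set $B=1+\alpha\log A$.

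We identify two vectors if they define the same linear function on $\mathcal X$.

**Corrections.** The term $\Delta r_e=\alpha\log\pi_e-r$ is an IRC solution in $e$. The next lemma normalizes it.

**Lemma 3.4.** *For each $e=(r,P)$ there is $\lambda_e\in\mathbb R^k_{\ge0}$ such that $g_e=\sum_i\lambda_{e,i}f_i$ has the following properties.*

*(a) For all $\nu\in\mathcal Q_P$, we have $J(r,\nu)+\langle g_e,\nu\rangle=J(r,\mu_e)-\alpha D(\nu\|\mu_e)$.*

*(b) As a function on $\mathcal X$, $g_e$ can be computed from $e$ and $\Delta r_e$.*

*(c) For every environment $e'$, we have $0\le\langle g_e,\mu_{e'}\rangle\le B$.*

We call $g_e$ the *correction* of $e$. In terms of the slack vector $u_{e'}=(\langle f_i,\mu_{e'}\rangle)_{i\le k}\ge0$,

$$\langle g_e,\mu_{e'}\rangle=\langle\lambda_e,u_{e'}\rangle. \tag{2}$$

The solver observes the left side of (2) for pairs of sources, but neither factor on the right.

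## 4 Training Efficiency: Counting Source Experts

Throughout, let
$$\tau=\alpha(1-\gamma)\eta^2,\qquad \Lambda=\log\frac{2kB}{\alpha(1-\gamma)\eta},$$
with $\Lambda=\infty$ when $\eta=0$.

### 4.1 A Solver That Turns Corrections into Constraints

Given linearly independent corrections $g^1,\dots,g^m$, define the coordinates $y(\nu)=(\langle g^j,\nu\rangle)_{j\le m}$. Necessarily $m\le k$. Call $e$ *covered* if $g_e=\sum_jx_{e,j}g^j$ for some $x_e\in[-1,1]^m$.

A polyhedron $L\subseteq\mathbb R^m$ serves as a learned constraint. It yields the policy

$$\hat\mu_L(e)\in\arg\max\{J(r,\nu):\nu\in\mathcal Q_P,\ y(\nu)\in L\},$$

chosen arbitrarily if this program is infeasible.

**Definition 4.1.** For $t\ge0$, the polyhedron $L$ *$t$-explains* a covered $e$ if $y(\mu_e)\in L$ and $\langle x_e,y\rangle\ge-t$ for all $y\in L$.

The first condition says that $L$ admits the expert. The second says that $L$ implies the expert's correction, read as an inequality. Both can be checked on a source.

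**Lemma 4.2.** *If $L$ $\tau$-explains $e$, then $\hat\mu_L(e)$ is $\eta$-good. If $L$ $0$-explains $e$, then $\hat\mu_L(e)=\mu_e$.*

We use two families of polyhedra. The first is a finite family $\mathcal L$ with $\log|\mathcal L|=O(k^2\Lambda)$, built in Lemma B.2. The second is indexed by matrices $C\in\mathbb R^{k\times k}$:

$$L_C=\{y\in\mathbb R^m:\ C^\top(y,z)\ge0\text{ for some }z\in\mathbb R^{k-m}\}.$$

Say that $C$ *certifies* a covered $e$ if $y(\mu_e)\in L_C$ and $(x_e,0)\in C\,\mathbb R^k_{\ge0}$.

**Algorithm 1.** Split the sources into four batches of equal size.

1. From the corrections in the first batch, choose a basis $g^1,\dots,g^m$ of their span with maximum volume. Break ties by a fixed order on sets of vectors.
2. If $\Lambda<k$, choose $L\in\mathcal L$ that $\tau$-explains every covered source in the second batch. On the target $e$, output $\hat\mu_L(e)$.
3. Otherwise, for each remaining batch choose, by the same fixed rule, a matrix $C$ that certifies all its covered sources. Output a policy on which two of the three predictions $\hat\mu_{L_C}(e)$ agree, or any policy if there is none.

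**Theorem 4.3** (Upper bound). *Under Assumption 3.3, Algorithm 1 has failure probability at most $p$ with*
$$n=O\!\left(\frac{k^2\min\{k,\Lambda\}}{p}\right)$$
*source experts. The implied constant is absolute.*

For $\eta>0$, the source policies need not be known exactly.

**Proposition 4.4** (Inexact corrections). *Let $\eta>0$ and $\zeta=\tau/(30k^2)$. Suppose each source supplies only estimates $\tilde g_e,\tilde\mu_e$, and the triples $(e,\tilde g_e,\tilde\mu_e)$ are i.i.d. Suppose that, for all $\nu\in\mathcal X$ and all pairs of triples,*
$$|\langle\tilde g_e-g_e,\nu\rangle|\le\zeta,\qquad|\langle\tilde g_e,\tilde\mu_{e'}-\mu_{e'}\rangle|\le\zeta .$$
*Then $O\big((k^2\Lambda+k\log(1/p))/p\big)$ sources suffice for failure probability $p$.*

### 4.2 A Matching Lower Bound

**Theorem 4.5** (Lower bound). *Let $k\ge32$, $p\le1/8$, $0\le\eta\le1/128$ and $\alpha\eta\le k^{-7}$. Any solver with failure probability at most $p$ on all instances needs*
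$$n=\Omega\!\left(\frac{k^2\min\{k,\log\frac1{\alpha\eta}\}}{p}\right)$$
*source experts. This holds already with one state and at most $k^3$ actions.*

For shared dynamics and fixed $\gamma$, Theorems 4.3 and 4.5 match up to a constant throughout this range. In particular, exact transfer takes $\Theta(k^3/p)$ experts.

The proof hides one bit in each environment, so that an expert reveals its own bit and no other. The following lemma lets few constraints hold all the bits.

**Lemma 4.6.** *Let $T=[q]\times[q]\times[\ell]$, and let $h_t(t')$ count the coordinates in which $t,t'\in T$ differ. For every $\sigma\in\{\pm1\}^T$ and $0\le\delta\le16^{-\ell}$, there is a set $\mathcal F_\sigma$ of at most $3q+6\ell$ nonnegative functions on $T$ such that, for each $t$, the function*
$$t'\mapsto h_t(t')-\delta\,\mathbb 1[\sigma_{t'}\ne\sigma_t]$$
*is a nonnegative combination of members of $\mathcal F_\sigma$.*

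**Discussion.** The learned constraint has $O(k^2)$ real parameters. The upper bound shows that at most $O(\min\{k,\Lambda\})$ bits of each are relevant to transfer. The lower bound shows that each such bit can require its own expert. For nearly greedy experts, with $\alpha\le e^{-k}$, the cubic rate applies even at the constant tolerance $1/128$.

## 5 Cross-Environment Transferability: What the Guarantee Requires

### 5.1 Limits of the Standard Solvers

A *penalty-reuse solver* outputs the unconstrained optimum for $r+\sum_j\beta_j\Delta r_{e_j}$, where the $e_j$ are the sources and $\beta_j\ge0$. The weights may depend on anything, including the true constraints. This covers selecting, averaging and rescaling corrections.

**Proposition 5.1.**

*(a) If $\eta\le1/(400k^2)$, there is a one-state instance on which every penalty-reuse solver fails with probability at least $1-(n+1)e^{-k/98}$.*

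*(b) Let $k=1$, $\eta=0$ and $n\ge1$. There is a one-state instance, and a rule that always selects a constraint under which all source experts are optimal, such that planning under the selected constraint fails with probability at least $1-n/A$.*

In (a), a new correction lies far outside the cone of the earlier ones. In (b), the selected constraint forbids behavior that the experts merely had no reason to try. Algorithm 1 avoids both problems because it allows signed combinations of corrections and constrains only their span.

### 5.2 Changing the Dynamics

A correction is observed only up to potential shaping, and the shaping subspace moves with $P$. For this reason, the optimality guarantee of Anonymous (n.d., Theorem 5.7) depends on the principal angle between the source and target dynamics.

Free actions remove this ambiguity. Theorem 4.3 then applies however far apart the sampled dynamics are. The cubic bound is unchanged, and $\Lambda$ gains only the term $\log(1+\alpha\log A)$. Some such condition is necessary, as is regularization.

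**Proposition 5.2.** *Let $k=1$, $\eta<1/16$ and $p\le1/8$.*

*(a) Without Assumption 3.3, every solver needs $\Omega(S/p)$ experts, even for $A=2$ and $\gamma=1/2$.*

*(b) With unregularized experts ($\alpha=0$), every solver needs $\Omega(A/p)$ experts, even for $S=1$.*

## 6 Conclusion

**Summary.** One reward correction does not transfer, but on the order of $k^3$ corrections reproduce the effect of $k$ constraints on most new environments. At inverse-polynomial tolerance and temperature, $O(k^2\log k)$ suffice for new rewards. These rates are optimal in the range of Theorem 4.5.

**Limitations and Future Work.** We count experts. The number of trajectories needed to estimate each correction still depends on the environment. The guarantee covers targets drawn from the source distribution and does not certify an individual target. Algorithm 1 is not computationally efficient in $k$, and we report no experiments. The optimal rate for $\alpha\eta>k^{-7}$ remains open.

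## References

I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.

Anonymous. Understanding constraint inference in safety-critical inverse reinforcement learning. Manuscript, n.d.

B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

H. Cao, S. Cohen, L. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.

S. Geng, H. Nassif, C. Manzanares, M. Reppen, R. Sircar. Deep PQR: Solving inverse reinforcement learning using anchor actions. *ICML*, 2020.

P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

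P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 2020.

A. Hugessen, H. Wiltzer, G. Berseth. Simplifying constraint inference with inverse reinforcement learning. *RL Safety Workshop at RLC*, 2024.

D. Kalmanovich, A. Kontorovich. The VC-dimension of vertex-bounded polytopes. arXiv:2612.18511, 2026.

K. Kim, G. Swamy, Z. Liu, D. Zhao, S. Choudhury, Z. S. Wu. Learning shared safety constraints from multi-task demonstrations. *NeurIPS*, 2023.

A. Kupavskii. The VC-dimension of k-vertex d-polytopes. *Combinatorica*, 2020.

D. Lindner, X. Chen, S. Tschiatschek, K. Hofmann, A. Krause. Learning safety constraints from demonstrations with unknown rewards. *AISTATS*, 2024.

T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*, 2013.

A. Schlaginhaufen, M. Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. *ICML*, 2023.

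A. Schlaginhaufen, M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. arXiv:2406.01793, 2024.

V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

## A Proof of Lemma 3.4

**(a)** The function $J(r,\cdot)$ is concave and Slater's condition holds. Hence there is $\lambda_e\ge0$ such that $\mu_e$ maximizes $J(r+g_e,\cdot)$ on $\mathcal Q_P$ and $\langle g_e,\mu_e\rangle=0$.

The soft Bellman equation for $r+g_e$ gives a function $V$ and a policy $\pi$ of full support with

$$\alpha\log\pi=r+g_e-(E-\gamma P)V. \tag{3}$$

Let $\mu$ be the occupancy measure of $\pi$. By (1),
$$J(r+g_e,\nu)=(1-\gamma)\langle V,\mu_0\rangle-\alpha D(\nu\|\mu).$$
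The unique maximizer is $\mu$, so $\mu=\mu_e$. Setting $\nu=\mu_e$ shows that the constant term equals $J(r,\mu_e)$.

The lower bound in (c) follows from (2). We prove the remaining claims in each case of Assumption 3.3.

**Shared dynamics.** By (1) and (3), $\langle g_e,\nu\rangle=\langle\Delta r_e,\nu-\mu_e\rangle$ on $\mathcal Q_P$, which proves (b). Now add (a) for $(e,\mu_{e'})$ to (a) for $(e',\mu_e)$ and drop the divergences. The entropies cancel, leaving
$$\langle g_e,\mu_{e'}\rangle+\langle g_{e'},\mu_e\rangle\le\langle r-r',\mu_e-\mu_{e'}\rangle\le2 .$$
Both terms on the left are nonnegative, so (c) follows.

**Free actions.** Put $\bar c=\sum_i\lambda_{e,i}c_i$ and $\bar\epsilon=\sum_i\lambda_{e,i}\epsilon_i$. With $V'=\frac{\bar\epsilon}{1-\gamma}\mathbf 1-V$, equation (3) becomes
$$\Delta r_e+\gamma PV'-EV'=-\bar c .$$
In every state, $\min_a\bar c(s,a)=0$. So $V'$ is the unique solution of the ordinary Bellman optimality equation for the reward $\Delta r_e$, and $-\bar c$ is the optimal advantage function. This determines $\bar c$, and with it $g_e=\langle\bar c,\mu_e\rangle\mathbf 1-\bar c$.

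Let $\nu\in\mathcal Q_P$ use only free actions. By (a),
$$\langle g_e,\mu_{e'}\rangle\le\bar\epsilon=\langle g_e,\nu\rangle\le J(r,\mu_e)-J(r,\nu)\le1+\alpha\log A.\qquad\square$$

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 4.2

Suppose $L$ $t$-explains $e$, and write $\hat\mu=\hat\mu_L(e)$. The expert is feasible for the learned program, so $J(r,\hat\mu)\ge J(r,\mu_e)$. Also $\langle g_e,\hat\mu\rangle=\langle x_e,y(\hat\mu)\rangle\ge-t$. Lemma 3.4(a) gives $\alpha D(\hat\mu\|\mu_e)\le t$, which settles the case $t=0$.

Now stop a trajectory after each action with probability $1-\gamma$. Its last state-action pair is distributed as the occupancy measure. By the chain rule, the KL divergence between the stopped trajectories of the two policies is $D(\hat\mu\|\mu_e)/(1-\gamma)$. Data processing and Pinsker's inequality give

$$\mathrm{TV}(\hat\mu,\mu_e)^2\le\frac{D(\hat\mu\|\mu_e)}{2(1-\gamma)}. \tag{4}$$

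The right side is at most $\eta^2$ whenever $\alpha D(\hat\mu\|\mu_e)\le2\tau$. Costs lie in $[0,1]$, so each cost of $\hat\mu$ exceeds the expert's by at most $\eta$. $\square$

### B.2 Two Lemmas

Suppose a basis of maximum volume for the span of a compact set is chosen from that set. By Cramer's rule, every element of the set has coordinates in $[-1,1]$. Both lemmas use this fact. Let $n_0$ be the batch size.

**Lemma B.1.** *The target is uncovered with probability at most $k/(n_0+1)$.*

*Proof.* Apply the rule of step 1 to the first batch together with the target. Mark at most $k$ indices whose corrections form the chosen basis. Deleting an unmarked index changes neither the span nor the chosen basis, and that basis covers the deleted environment. So at most $k$ of the $n_0+1$ environments are uncovered by the basis chosen from the others. The claim follows by exchangeability. $\square$

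**Lemma B.2.** *Let $m\le k$ and $0<\tau\le1$. There is a family $\mathcal L$ of at most $(37k^2B^2/\tau)^{4k^2}$ polyhedra in $\mathbb R^m$ with the following property. For every $Z\subseteq[-1,1]^m\times[0,B]^k$, some $L\in\mathcal L$ satisfies both of the following.*

*(i) We have $\langle x,y\rangle\ge-\tau$ for all $(x,\lambda)\in Z$ and $y\in L$.*

*(ii) If $y\in[-2B,2B]^m$ and $u\in[0,1]^k$ satisfy $|\langle x,y\rangle-\langle\lambda,u\rangle|\le\tau/(6k)$ for all $(x,\lambda)\in Z$, then $y\in L$.*

*Proof.* Put $\zeta_0=\tau/(6k)$. Consider all $2k\times(m+k)$ matrices $\tilde R$ whose entries are multiples of $\zeta_0/(3kB)$ in $[-B,B]$. Each entry has at most $37k^2B^2/\tau$ possible values. Let $\mathcal L$ consist of the sets
$$\{y\in[-2B,2B]^m:\ \|\tilde R(y,-u)\|_\infty\le2\zeta_0\text{ for some }u\in[0,1]^k\}.$$

We may assume that $Z$ is closed. Let the rows of $R$ be a maximum-volume basis chosen from $Z$, padded with zero rows. Round $R$ toward zero to obtain $\tilde R$, and let $L$ be the corresponding set. For $y$ and $u$ in their boxes, $\|(y,-u)\|_1\le3kB$, so $\|(R-\tilde R)(y,-u)\|_\infty\le\zeta_0$. This gives (ii).

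If $y\in L$ has witness $u$, then $\|R(y,-u)\|_\infty\le3\zeta_0$. Each $(x,\lambda)\in Z$ is a combination of the $2k$ rows of $R$ with coefficients in $[-1,1]$. Hence
$$\langle x,y\rangle\ge\langle x,y\rangle-\langle\lambda,u\rangle\ge-6k\zeta_0=-\tau.\qquad\square$$

### B.3 Proof of Theorem 4.3

Condition on the first batch. By Lemma B.1, it suffices to bound the probability that the target is covered and the output is not $\eta$-good.

**Case $\Lambda<k$.** Let $\bar u_i=\sup_eu_{e,i}$. Replace $\lambda_{e,i}$ by $\lambda_{e,i}\bar u_i$ and $u_{e,i}$ by $u_{e,i}/\bar u_i$, reading $0/0$ as $0$. Equation (2) still holds, and now $u_e\in[0,1]^k$. Every term of the inner product in (2) lies in $[0,B]$. Taking a supremum over $e'$ therefore gives $\lambda_e\in[0,B]^k$.

Apply Lemma B.2 to $Z=\{(x_e,\lambda_e):e\text{ covered}\}$. For every $e'$ we have $y(\mu_{e'})\in[0,B]^m$, and $\langle x_e,y(\mu_{e'})\rangle=\langle\lambda_e,u_{e'}\rangle$ for all covered $e$. So the resulting $L$ $\tau$-explains every covered environment, and step 2 is well defined.

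Suppose a polyhedron leaves covered environments of total mass greater than $t$ unexplained. It passes the second batch with probability at most $\exp(-n_0t)$. Take a union bound over $\mathcal L$ and integrate over $t$. The chosen polyhedron leaves expected unexplained mass at most
$$\frac{1+\log|\mathcal L|}{n_0}=O\!\left(\frac{k^2\Lambda}{n_0}\right).$$
Lemma 4.2 completes this case.

**Case $\Lambda\ge k$.** We proceed in four steps.

*A certificate gives an exact prediction.* If $(x_e,0)=C\lambda$ with $\lambda\ge0$, and $C^\top(y,z)\ge0$, then $\langle x_e,y\rangle=\langle\lambda,C^\top(y,z)\rangle\ge0$. So if $C$ certifies $e$, then $L_C$ $0$-explains $e$.

*One matrix certifies every covered environment.* Extend $g^1,\dots,g^m$ to a basis of $\mathrm{span}(f_1,\dots,f_k)$, and pad the list with zeros to length $k$. Write $f_i=\sum_jC^*_{ji}g^j$, taking zero coefficients on the padding. Linear independence gives $C^*\lambda_e=(x_e,0)$. For $z=(\langle g^j,\mu_e\rangle)_{j>m}$ we have $C^{*\top}(y(\mu_e),z)=u_e\ge0$.

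*The error sets have VC dimension $O(k^3)$.* Let $\mathrm{err}_C(e)$ indicate that $e$ is covered but not certified by $C$. For fixed $e$, each of the two conditions for certification has the form "$Mw=b$ for some $w\ge0$". After splitting $z$ into positive and negative parts and adding slack variables, $M$ has $k$ rows and at most $3k$ columns. The entries of $M$ and $b$ are affine in $C$.

Such a system is feasible exactly when $b$ is a nonnegative combination of linearly independent columns of $M$. By Cramer's rule, this is decided by the signs of the minors of $[M\ b]$. There are at most $2^{4k+1}$ minors, each of degree at most $k$ in $C$.

Warren's bound (see Goldberg & Jerrum, 1995) states that $N\ge v$ polynomials of degree at most $k$ in $v$ variables have at most $(22kN/v)^v$ sign patterns. If $d$ environments are shattered, take $N=2^{4k+2}d$ and $v=k^2$. Then $2^{d/k^2}\le22k\,2^{4k+2}(d/k^2)$, so $d=O(k^3)$.

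*Voting.* Aden-Ali et al. (2024) prove the following. Let the target function belong to a binary class of VC dimension $d$. Run any fixed rule that returns a consistent member of the class on three independent samples of size $n_0$. Then the majority vote has expected error $O(d/n_0)$.

Apply this to the class $\{\mathrm{err}_C\}$, with target $\mathrm{err}_{C^*}=0$. Except with probability $O(k^3/n_0)$, a covered target is certified by two of the three matrices. Both of these predict $\mu_e$. $\square$

### B.4 Proof of Proposition 4.4

Treat each triple as an environment, giving the target unobserved estimates of its own. For a list $\tilde g^1,\dots,\tilde g^k$, now call $e$ covered if some $x_e\in[-1,1]^k$ satisfies
$$\Big|\Big\langle\tilde g_e-\sum_jx_{e,j}\tilde g^j,\nu\Big\rangle\Big|\le(k+1)\zeta\qquad\text{for all }\nu\in\mathcal X.$$
Select $x_e$ by a fixed rule.

Choose a list from the first batch, with repetitions allowed, that covers the whole batch. The indices of the true maximum-volume basis provide one. A union bound over the $n_0^k$ lists, as in Section B.3, bounds the expected uncovered mass by $(1+k\log n_0)/(n_0-k)$.

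Define $y(\nu)$ using the $\tilde g^j$. For covered $e$ and $\nu\in\mathcal X$,
$$|\langle g_e,\nu\rangle-\langle x_e,y(\nu)\rangle|\le(k+2)\zeta .$$
Rescale $\lambda$ and $u$, and define $Z$, as in Section B.3. Any $y$ within $2\zeta$ of $y(\mu_{e'})$ in the maximum norm lies in $[-2B,2B]^k$ and satisfies
$$|\langle x_e,y\rangle-\langle\lambda_e,u_{e'}\rangle|\le(3k+2)\zeta\le\tau/(6k).$$
So the polyhedron of Lemma B.2 contains the box of radius $\zeta$ around $y(\tilde\mu_{e'})$, for every $e'$.

In Definition 4.1, replace the condition $y(\mu_e)\in L$ by containment of the box around $y(\tilde\mu_e)$. The solver can test the new condition, and it implies the old one. Run step 2 with this definition. The union bound over $\mathcal L$ is unchanged. Section B.1 now gives $J(r,\hat\mu)\ge J(r,\mu_e)$ and $\alpha D(\hat\mu\|\mu_e)\le\tau+(k+2)\zeta\le2\tau$, which suffices by (4). $\square$

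## C Proof of the Lower Bound

### C.1 Hidden Bits

**Lemma C.1.** *Fix $d\ge2$ environments $e_t$, and a constraint system for each $\sigma\in\{\pm1\}^d$. Suppose the expert in $e_t$ depends only on $(t,\sigma_t)$. Suppose also that no policy is $\eta$-good in $e_t$ for two sign vectors that differ only at $t$. Then failure probability $p\le1/8$ requires $n>(d-1)/(16p)$.*

*Proof.* Give one environment mass $1-8p$ and each of the others mass $8p/(d-1)$. Draw $\sigma$ uniformly. If $n\le(d-1)/(16p)$, the target is absent from the sources with probability at least $8p\,(1-8pn/(d-1))\ge4p$. In that event the solver's input is independent of the target's bit, so it fails with probability at least $1/2$. Hence some $\sigma$ has failure probability at least $2p$. $\square$

### C.2 Proof of Lemma 4.6

Let $b^{ij}_m=\mathbb 1[\sigma_{(i,j,m)}=1]$. Encode these bits in numbers in $[0,1]$ by
$$W^{ij}_{\ell+1}=0,\qquad W^{ij}_m=\tfrac14\big(3b^{ij}_m+W^{ij}_{m+1}\big),\qquad W^{ij}=W^{ij}_1 .$$

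Fix $t=(i,j,l)$ and let $t'=(i',j',l')$ vary. Write $b_m,W_m$ for the quantities at $(i,j)$, and $b'_m,W'_m$ for those at $(i',j')$. The function in the lemma is the telescoping sum of

$$\begin{aligned}
G_1&=\mathbb 1[j'\ne j]-(W^{ij}-W^{ij'})^2,\\
G_2&=\mathbb 1[i'\ne i]+(W^{ij}-W^{ij'})^2-(W^{ij}-W^{i'j'})^2,\\
G_3&=(W^{ij}-W^{i'j'})^2-\delta\,\mathbb 1[b'_l\ne b_l],\\
G_4&=\mathbb 1[l'\ne l]+\delta\,\mathbb 1[b'_l\ne b_l]-\delta\,\mathbb 1[b'_{l'}\ne b_l].
\end{aligned}$$

We write each term as a nonnegative combination from a list of nonnegative functions that does not depend on $t$.

**$G_1$ uses $q$ functions.** It is nonnegative and depends on $t'$ only through $j'$. Use the indicators of the $q$ values of $j'$.

**$G_2$ uses $2q$ functions.** Put
$$F_{i,w}(t')=\mathbb 1[i'\ne i]+(w-W^{ij'})^2-(w-W^{i'j'})^2 .$$
For $w\in[0,1]$, this vanishes when $i'=i$ and is nonnegative otherwise. It is affine in $w$. Thus $G_2=W^{ij}F_{i,1}+(1-W^{ij})F_{i,0}$.

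**$G_3$ uses $4\ell$ functions.** Let $z_m=W_m-W'_m$. Squaring $4z_m=3(b_m-b'_m)+z_{m+1}$ and iterating gives
$$G_3=\sum_{m=1}^{\ell}16^{-m}\Big(a_m(b_m-b'_m)^2+6(b_m-b'_m)z_{m+1}\Big),$$
where $a_m=9-16^l\delta\,\mathbb 1[m=l]\ge8$. The $m$-th bracket equals
$$\mathbb 1[b'_m\ne b_m]\,\Big(a_m+6(2b_m-1)(W_{m+1}-W'_{m+1})\Big).$$
The second factor is affine in $W'_{m+1}$ and nonnegative on $[0,1]$. So the bracket is a nonnegative combination of the four functions $\mathbb 1[b'_m=b]\,W'_{m+1}$ and $\mathbb 1[b'_m=b]\,(1-W'_{m+1})$, for $b\in\{0,1\}$.

**$G_4$ uses $2\ell$ functions.** It vanishes if $l'=l$ and is at least $1-\delta$ otherwise. It depends on $t$ only through $(l,b_l)$, so it is itself one of $2\ell$ nonnegative functions. $\square$

### C.3 Proof of Theorem 4.5

A $0$-good policy is $16^{-k}$-good, so we may assume $\eta>0$.

**Step 1: parameters.** Set
$$q=\lfloor k/16\rfloor,\qquad \ell=\min\Big\{q,\Big\lfloor\log_{16}\tfrac1{192\alpha\eta}\Big\rfloor\Big\},\qquad T=[q]^2\times[\ell],\qquad d=|T|.$$
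Since $\alpha\eta\le32^{-7}$, we have $d\ge4$ and $d=\Omega(k^2\min\{k,\log\frac1{\alpha\eta}\})$. It remains to verify the hypotheses of Lemma C.1.

For $t\in T$, let $\rho_t$ be the distribution on $T$ proportional to $\exp(\mathbb 1[t'=t]/(2\alpha))$. It mixes the point mass at $t$, with weight $\kappa$, and the uniform distribution, where
$$\kappa=\frac{\exp(1/(2\alpha))-1}{\exp(1/(2\alpha))-1+d}\ge\frac1{3d}.$$
We claim that $\eta\le\kappa/16$, and that every distribution $\nu_1$ on $T$ satisfies

$$\nu_1(t)\le\rho_t(t)-\kappa/4\quad\Longrightarrow\quad\alpha\,\mathrm{KL}(\nu_1\|\rho_t)>2\eta. \tag{5}$$

First suppose $\alpha\le1/(100\log k)$. Since $d\le k^3$,
$$1-\rho_t(t)\le1-\kappa\le d\exp(-1/(2\alpha))\le\exp(-0.47/\alpha).$$
So $\kappa\ge0.99$, which gives $\eta\le\kappa/16$. Data processing on the event $\{t'\ne t\}$ gives $\alpha\,\mathrm{KL}(\nu_1\|\rho_t)\ge0.47\kappa/4-\alpha\log2>0.1>2\eta$.

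Now suppose $\alpha>1/(100\log k)$. Then $\eta\le k^{-7}/\alpha\le10^4\alpha k^{-6}$, using $\log^2k\le k$. Since $d\le(k/16)^3$, we also have $\kappa\ge10^3k^{-3}$. Hence $\eta\le\alpha\kappa^2/100\le\kappa/16$. Pinsker's inequality gives $\alpha\,\mathrm{KL}(\nu_1\|\rho_t)\ge\alpha\kappa^2/8>2\eta$. This proves the claim.

Finally, set
$$\theta=8\eta,\qquad\omega=\alpha\theta\operatorname{artanh}\theta,\qquad\delta=24\omega/\kappa .$$
Then $\omega\le2\alpha\theta^2$ and $\eta\le\kappa/16$ give $\delta\le192\alpha\eta\le16^{-\ell}$. So Lemma 4.6 applies.

**Step 2: the instance.** There is one state, and the actions are the pairs $(t',\xi)\in T\times\{\pm1\}$. Environment $e_t$ has reward
$$r_t(t',\xi)=\tfrac12+\tfrac12\mathbb 1[t'=t]-\tfrac16h_t(t')\in[0,1].$$

For $F:T\to\mathbb R$ with average $\bar F$, define its lift
$$F^\uparrow(t',\xi)=\frac{F(t')-(1-\kappa)\bar F}{\kappa}.$$
Lifting is linear and preserves constants. If the first marginal of $\nu$ is $\rho_t$, then $\langle F^\uparrow,\nu\rangle=F(t)$.

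Let $v(t',\xi)=\xi/\theta$. Given $\sigma$, impose $\langle f,\nu\rangle\ge0$ for the following functions $f$:

- the two functions $f^\sigma_\pm=1\pm(v-2\sigma^\uparrow)$;
- the lifts of the members of $\mathcal F_\sigma$;
- the lifts of the $2q+\ell$ indicators $\mathbb 1[i'\ne i]$, $\mathbb 1[j'\ne j]$ and $\mathbb 1[l'\ne l]$.

There are at most $5q+7\ell+2\le k$ of them. Constant ones are nonnegative and can be dropped. For the rest, let $\operatorname{osc}f=\max f-\min f$, and use the cost $(\max f-f)/\operatorname{osc}f$ with threshold $\max f/\operatorname{osc}f$. Pad to $k$ constraints with zero costs of threshold one. Every $\eta$-good policy then satisfies

$$\langle f,\nu\rangle\ge-\eta\operatorname{osc}f\qquad\text{for each listed }f. \tag{6}$$

To check Slater's condition, take $t'$ uniform and $\xi$ independent with mean $2\theta\bar\sigma$. Both $f^\sigma_\pm$ then have mean $1$, and each remaining $F^\uparrow$ has mean $\bar F>0$.

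**Step 3: each expert reveals one bit.** Let $\mu_t$ draw $t'\sim\rho_t$ and, independently, $\xi$ with mean $\theta\sigma_t$. This policy is safe, since $\langle F^\uparrow,\mu_t\rangle=F(t)\ge0$ and $\langle f^\sigma_\pm,\mu_t\rangle=1\mp\sigma_t\ge0$.

Define
$$g=\tfrac\kappa6h_t^\uparrow+\omega(\sigma_tv-1).$$
Then $\langle g,\mu_t\rangle=0$ and $\mu_t\propto\exp((r_t+g)/\alpha)$. Using $1-\sigma_t\sigma_{t'}=2\cdot\mathbb 1[\sigma_{t'}\ne\sigma_t]$, we also have
$$g=\omega f^\sigma_{\sigma_t}+\tfrac\kappa6\big(h_t-\delta\,\mathbb 1[\sigma_{t'}\ne\sigma_t]\big)^\uparrow .$$
By Lemma 4.6, $g$ is a nonnegative combination of the listed functions. So every safe $\nu$ satisfies
$$J(r_t,\nu)\le J(r_t+g,\nu)\le J(r_t+g,\mu_t)=J(r_t,\mu_t).$$
Thus $\mu_t$ is the expert, and it depends only on $(t,\sigma_t)$.

**Step 4: no policy serves both values of the bit.** Let $\sigma,\sigma'$ differ only at $t$, with $\sigma_t=1$. Suppose $\nu$ is $\eta$-good in $e_t$ for both, and let $\nu_1$ be its first marginal.

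Both $f^\sigma_+$ and $f^{\sigma'}_-$ have oscillation at most $2/\theta+4/\kappa\le1/(2\eta)$. Their sum is $2-4\,\mathbb 1[t'=t]^\uparrow$. By (6), this sum has mean at least $-1$ under $\nu$. Rearranging gives
$$\nu_1(t)\le\rho_t(t)-\kappa/4 .$$

On the other hand, $r_t+\frac\kappa6h_t^\uparrow$ differs from $\alpha\log\rho_t$ by a constant. So there is a constant $K$ such that every policy $\nu'$ satisfies
$$J(r_t,\nu')+\tfrac\kappa6\langle h_t^\uparrow,\nu'\rangle=K-\alpha\,\mathrm{KL}(\nu'\,\|\,\rho_t\otimes\mathrm{unif}).$$
At $\nu'=\mu_t$ the divergence is at most $\theta^2$. Hence $J(r_t,\mu_t)\ge K-\alpha\theta^2\ge K-\eta/2$, and $J(r_t,\nu)\ge K-3\eta/2$.

The function $h_t^\uparrow$ is a sum of three listed functions, each of oscillation at most $1/\kappa$. So (6) gives $\frac\kappa6\langle h_t^\uparrow,\nu\rangle\ge-\eta/2$. Taking $\nu'=\nu$ and passing to the first marginal yields $\alpha\,\mathrm{KL}(\nu_1\|\rho_t)\le2\eta$. This contradicts (5), and Lemma C.1 completes the proof. $\square$

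## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

**(a)** The actions are $a\in\{0,1\}^k$, with $c_i(a)=a_i$ and $\epsilon_i=1/2$. For uniform $\xi\in\{\pm1\}^k$, the reward is $r_\xi(a)=\frac1{3k}\sum_i(2+\xi_i)a_i$. The uniform policy maximizes both reward and entropy among safe policies. It is therefore the expert, and $\Delta r=-r_\xi$ up to a constant.

For a target $\xi$ and sources $\xi^j$, put $w=(2\cdot\mathbf 1+\xi)-\sum_j\beta_j(2\cdot\mathbf 1+\xi^j)$. The output policy has independent coordinates with means
$$m_i=\tfrac12+\tfrac12\tanh\frac{w_i}{6k\alpha}.$$

Let $\phi=\xi-\frac14\mathbf 1$. The independent terms $\phi_i(2+\xi_i)$ have mean $1/2$ and range $7/2$. For each $j$, the independent terms $\phi_i(2+\xi^j_i)$ have mean $-1/2$ and range $6$. By Hoeffding's inequality, with probability at least $1-(n+1)e^{-k/98}$,
$$\langle\phi,2\cdot\mathbf 1+\xi\rangle\ge k/4\qquad\text{and}\qquad\langle\phi,2\cdot\mathbf 1+\xi^j\rangle\le0\ \text{ for all }j .$$
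In that event $\langle\phi,w\rangle\ge k/4$ for every $\beta\ge0$. Since $\|\phi\|_1\le5k/4$, we get $\|w\|_\infty\ge1/5$. So $|m_i-\frac12|>\frac1{61k}$ for some $i$.

An $\eta$-good policy has $m_i\le\frac12+\eta$ for all $i$, and $\sum_i\frac{2+\xi_i}{3k}(m_i-\frac12)\ge-\eta$. These inequalities force $|m_i-\frac12|\le6k\eta<\frac1{61k}$ for every $i$. So the output is not $\eta$-good.

**(b)** Let the true constraint be vacuous. Let the reward be the indicator of a uniformly random action $t$. The expert gives every action other than $t$ the same probability $\rho_0$, and gives $t$ more.

Let $U$ be the set of actions rewarded in no source. Select the cost $\mathbb 1_U$ with threshold $|U|\rho_0$. Every source expert satisfies this constraint and is an unconstrained optimum, so it remains optimal. If the target has $t\in U$, the selected constraint excludes its unique optimal policy. This happens with probability at least $1-n/A$. $\square$

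### D.2 Proof of Proposition 5.2

Both parts follow from Lemma C.1.

**(a)** Take a hub and $2d$ absorbing states $(t,\pm)$. Let $\mu_0$ put mass $1/2$ on the hub and spread the rest evenly. All rewards are zero. In $e_t$, action $\pm$ at the hub leads to $(t,\pm)$. The cost is $1$ at every state $(t',-\sigma_{t'})$ and $0$ elsewhere, and the threshold is $5/16$.

A policy's cost in $e_t$ is $\frac14+\frac14\pi(-\sigma_t\mid\text{hub})$. So the expert plays $\sigma_t$ at the hub with probability $3/4$ and is uniform elsewhere. Every policy violates the constraint by at least $1/16$ for one of the two values of $\sigma_t$.

**(b)** Take one state and $2d$ actions $(t,\pm)$. In $e_t$, the two actions $(t,\pm)$ have reward $1$ and all others have reward $0$. The cost is $1$ at every action $(t',-\sigma_{t'})$ and $0$ elsewhere, and the threshold is $1/4$. Let the expert play $(t,\sigma_t)$, which is optimal.

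A policy that is $\eta$-good for both values of $\sigma_t$ puts mass at most $\frac14+\eta$ on each rewarded action, and at least $1-\eta$ on the two together. This is impossible for $\eta<1/16$. $\square$
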